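# Dimension-free Approximate Diagonalization of State-space Models at a Nearly Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The perturb-then-diagonalize (PTD) method builds a diagonal state-space model by diagonalizing a perturbed state matrix. For the HiPPO matrix with $n$ states, its existing analysis reaches transfer function error $\epsilon$ with an eigenvector condition number of order $n^{7/2}\log(n)/\epsilon$. We remove the dependence on $n$. Our result covers every dissipative state matrix whose dissipation has rank at most $m$ after a shift, and hence every stable controllable $m$-input system in input-normal coordinates. The condition number is at most $\epsilon^{-1}(2m\log(e/\epsilon))^{Cm}$, and the error is uniform over all times and frequencies. The factor $\epsilon^{-1}$ is necessary, even for HiPPO. For HiPPO we also give a closed-form rank-one perturbation with condition number $O(\epsilon^{-1}\log(1/\epsilon))$.

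## 1 Introduction

A state-space model processes a sequence by the linear system

$$\mathbf x'=\mathbf A\mathbf x+\mathbf B\mathbf u,\qquad \mathbf y=\mathbf C\mathbf x+\mathbf D\mathbf u,\qquad \mathbf A\in\mathbb C^{n\times n}.$$

Diagonal state matrices make such models simple and fast [3, 4]. However, the HiPPO matrix $\mathbf A_H$ [2], the standard initialization, has exponentially ill-conditioned eigenvectors. Yu, Nigmetov, Morozov, Mahoney and Erichson [1] proposed diagonalizing $\mathbf A_H+\mathbf E=\tilde{\mathbf V}\tilde{\boldsymbol\Lambda}\tilde{\mathbf V}^{-1}$ instead. Their Theorem 3 bounds the normalized transfer function error by $(2\ln n+4)\|\mathbf E\|$, to first order. They pair it with the bound

$$\kappa(\tilde{\mathbf V})\le 4n^{3/2}(1+\|\mathbf A\|/\|\mathbf E\|),$$

proved for a suitable $\mathbf E$ by Banks, Kulkarni, Mukherjee and Srivastava [6] in answer to a question of Davies [5]. Since $\|\mathbf A_H\|\asymp n^2$, error $\epsilon$ comes with $\kappa(\tilde{\mathbf V})=O(n^{7/2}\log(n)/\epsilon)$. Later work controls eigenvalue gaps as well, by random [7] and deterministic [8] perturbations. These bounds also grow with $n$, and they control $\|\mathbf E\|$ rather than the long-time dynamics.

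We take a different route and perturb an all-pass transfer function attached to $\mathbf A$. For one input, this is related to the question of Garnett and Jones [9, 10] on approximating inner functions by interpolating Blaschke products. See [11, 12], and [13, Problem 1.2] for the closest variant. That question is scalar and qualitative, whereas we need matrix functions and a nearly linear rate. We do not assume an answer to it.

**Contribution.** We prove the following.

1. For fixed $m$, PTD achieves error $\epsilon$ with condition number $\epsilon^{-1}\operatorname{polylog}(1/\epsilon)$, for any number of states (Section 3.1).
2. The rate is optimal up to the logarithms. For HiPPO, an explicit perturbation comes within one logarithm of it (Section 3.2).
3. The underlying result is a quantitative transversality theorem for matrix inner functions, uniform in the degree (Section 3.3).

## 2 Preliminaries and notation

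We consider matrices satisfying

$$\mathbf A+\mathbf A^*+2\alpha\mathbf I=-\mathbf P\mathbf P^*,\qquad \alpha\ge0,\quad \mathbf P\in\mathbb C^{n\times m}.\tag{1}$$

The HiPPO-LegS matrix $\mathbf A_H$ is lower triangular. Its diagonal entries are $-j$, and its entries below the diagonal are $-b_jb_k$, where $b_j=\sqrt{2j-1}$. It satisfies (1) with $m=1$, $\alpha=1/2$ and $\mathbf P=\mathbf b$.

Every controllable $m$-input system with spectrum in $\{\operatorname{Re}s<-\alpha\}$ can be put in this form. It suffices to conjugate by the square root of the controllability Gramian of $(\mathbf A+\alpha\mathbf I,\mathbf B)$.

The transfer function is $G(s)=\mathbf C(s\mathbf I-\mathbf A)^{-1}\mathbf B+\mathbf D$. We write $G_{\rm Pert}$ for that of the diagonal system $(\tilde{\boldsymbol\Lambda},\tilde{\mathbf V}^{-1}\mathbf B,\mathbf C\tilde{\mathbf V},\mathbf D)$. Matrix norms are spectral norms, $\kappa(\mathbf V)=\|\mathbf V\|\|\mathbf V^{-1}\|$, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. The letters $C,c>0$ denote absolute constants.

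On the upper half-plane $\mathbb H=\{x+iy:y>0\}$, we write $H^p$ for the Hardy spaces, $\omega(z,E)$ for harmonic measure, and $\rho(z,\zeta)=|z-\zeta|/|z-\bar\zeta|$. A square matrix function in $H^\infty$ is *inner* if it is unitary almost everywhere on $\mathbb R$. All boundary inequalities hold almost everywhere.

## 3 Theory of dimension-free diagonalization

### 3.1 Estimating the condition number and the transfer function error

**Theorem 1.** *Let $\mathbf A$ satisfy (1) and let $0<\epsilon<1$. There is a diagonalizable matrix $\mathbf A+\mathbf E=\tilde{\mathbf V}\tilde{\boldsymbol\Lambda}\tilde{\mathbf V}^{-1}$, satisfying (1) with the same $\alpha$ and $m$, such that*

$$\kappa(\tilde{\mathbf V})\le\frac{(2m\log(e/\epsilon))^{Cm}}{\epsilon},\qquad \|\mathbf E\|\le\epsilon\|\mathbf A\|,\qquad \|e^{t(\mathbf A+\mathbf E)}-e^{t\mathbf A}\|\le\epsilon e^{-\alpha t}\quad(t\ge0).$$

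*Consequently, for all $\mathbf B,\mathbf C,\mathbf D$ and all $\operatorname{Re}s>-\alpha$,*

$$\|G_{\rm Pert}(s)-G(s)\|\le\frac{\epsilon\,\|\mathbf B\|\|\mathbf C\|}{\alpha+\operatorname{Re}s}.$$

The proof is in Appendix C. For HiPPO with the normalization $\|\mathbf B\|=\|\mathbf C\|=1$ of [1], the error on the imaginary axis is at most $2\epsilon$. Neither the error nor the condition number involves $n$, and there is no higher-order remainder.

### 3.2 Optimality and a closed-form perturbation of HiPPO

Accuracy at the single frequency $s=0$, for all normalized $\mathbf B$ and $\mathbf C$, already forces the rate $\epsilon^{-1}$.

**Theorem 2.** *If $\mathbf A_H+\mathbf E=\tilde{\mathbf V}\tilde{\boldsymbol\Lambda}\tilde{\mathbf V}^{-1}$ with $\tilde{\boldsymbol\Lambda}$ diagonal, and $\|(\mathbf A_H+\mathbf E)^{-1}-\mathbf A_H^{-1}\|\le\epsilon\le1/4$, then*

$$\kappa(\tilde{\mathbf V})\ge\frac1{32\epsilon+8n^{-3/10}}.$$

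**Theorem 3.** *Let $0<\epsilon\le1/2$ and $\mathbf E=\frac{\epsilon}{\epsilon-i}\mathbf b\mathbf b^\top$. Then $\mathbf A_H+\mathbf E$ has an eigenvector matrix with $\kappa(\tilde{\mathbf V})\le C\epsilon^{-1}\log(1/\epsilon)$. On the imaginary axis, $\|G_{\rm Pert}-G\|\le2\epsilon\|\mathbf B\|\|\mathbf C\|$.*

Both proofs are in Appendix D.

### 3.3 Perturbed initialization as an approximation problem

Eigenvalues correspond to zeros of the determinant of an inner function. Eigenvectors are well conditioned when these zeros are sparse and the function has a large slope at each of them.

Put $N=C_0m^3\log(e/\epsilon)$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 4.** *Let $\Theta$ be a rational $m\times m$ inner function of any degree, and let $0<\epsilon\le1/100$. There is $F\in H^\infty$ with $\|F-\Theta\|_\infty\le\epsilon$ such that the zeros $z_j$ of $\det F$ are simple and*

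$$(\operatorname{Im}z_j)\,|\mathbf u_j^*F'(z_j)\mathbf v_j|\ge\epsilon N^{-Cm},\qquad \sup_{z\in\mathbb H}\sum_j\big(1-\rho(z,z_j)^2\big)\le CN.$$

*Here $\mathbf u_j,\mathbf v_j$ are unit left and right null vectors of $F(z_j)$.*

We prove this in Appendix B. Wherever the determinant is too small, we add a local correction. Corrections can be needed at arbitrarily many nested scales, so earlier ones must be damped where later ones will occur. But damping changes where the later ones occur. We break this circularity with a fixed point argument, which produces a damping factor that acts on the bad set it creates.

## 4 Discussion

The cost of PTD is governed by the accuracy and the rank of the dissipation. Several limitations remain. Theorem 1 is an existence result, its bound is superexponential in $m$, and the optimal power of the logarithm is not determined. The perturbations are complex, as in [1]. Theorem 3 can be implemented directly, but we have not tested its effect on training.

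# Appendix

Appendix A collects the tools. Appendix B proves Theorem 4, and Appendix C derives Theorem 1 from it. Appendix D treats HiPPO.

## A Background on Hardy spaces and dyadic tiles

We use five published facts.

- **(F1) Carleson embedding** [9, Chapters II and VI]. For a positive measure $\mu$ on $\mathbb H$, the following are comparable: the Carleson norm $\sup_I\mu(I\times(0,|I|))/|I|$; the number $\sup_z\int\operatorname{Im}z\,|\zeta-\bar z|^{-2}d\mu(\zeta)$; and the best $K$ in $\int|f|^pd\mu\le K\|f\|_{H^p}^p$, for $p=1,2$.
- **(F2) Duality** [9, Chapter IV]. For $f\in L^\infty$, $\operatorname{dist}(f,H^\infty)=\sup\{|\int f\varphi|:\|\varphi\|_{H^1}\le1\}$.
- **(F3) Sarason's theorem** [14]. Let $\Xi$ be scalar inner and $\varphi\in H^\infty$. If $\|\varphi k\|_2\le\|k\|_2$ for all $k\in H^2\ominus\Xi H^2$, then $\varphi+\Xi H^\infty$ contains a function of norm at most one.
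- **(F4) Kovrijkine's theorem** [15]. Suppose $|S\cap I|\ge\beta a$ for every interval $I$ of length $a$. If $f\in L^2$ has spectrum in an interval of length $b$, then $\|f\|_{L^2(S)}\ge(\beta/C)^{C(ab+1)}\|f\|_2$.
- **(F5) Landau's theorem.** If $f$ is holomorphic on the unit disc, omits $\pm1$, and $|f(0)|\le1/2$, then $|f'(0)|\le C$.

We also use the identity $1-\rho(z,\zeta)^2=4\operatorname{Im}z\operatorname{Im}\zeta/|z-\bar\zeta|^2$. Moving $z$ a $\rho$-distance $a$ changes this quantity by a factor of at most $(1+a)/(1-a)$.

The constant $C_0$ is chosen after all other absolute constants. We may therefore assume that $N$ is large and that

$$(\epsilon N^{-Cm})^{Cm}\ge e^{-N}\tag{2}$$

for each of the finitely many constants $C$ below. Set $h=N^{-3}$ and $\delta=e^{-N}$.

Dyadic intervals are obtained by repeatedly bisecting a fixed half-open interval $T_0$. Each has a *tile* and a *box*,

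$$R_I=\bar I\times[h|I|,2h|I|],\qquad Q_I=I\times(0,2h|I|).$$

Up to edges, $Q_J$ is the union of the tiles $R_I$ with $I\subset J$.

A family of dyadic intervals has *packing constant* $\Lambda$ if its members inside any dyadic $L$ have total length at most $\Lambda|L|$. It is *thin* if $\Lambda\le N^C$.

We use the following **union rule**. Let $\mathcal J$ have packing constant $\Lambda$. For each $J\in\mathcal J$, let $\mathcal F_J$ have packing constant $\Lambda'$ and consist of intervals for which $J$ is the smallest containing member of $\mathcal J$. Then $\bigcup\mathcal F_J$ has packing constant $(1+\Lambda)\Lambda'$. Indeed, at most one $J\not\subset L$ contributes inside $L$.

Call $U$ *regular* if it is smooth and subharmonic on $\mathbb H$, with $0\le U\le N$ and $y|\nabla U|\le e^N$.

**Lemma 1.** *If $U$ is regular, the intervals $I$ with $\operatorname{osc}_{R_I}U>1$ form a thin family.*

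*Proof.* We have $\Delta(U^2)\ge2|\nabla U|^2$. Apply the Riesz representation of $U^2$ at height $2|L|$ above the center of $L$. The Green function is at least $cy/|L|$ on $Q_L$, so

$$\iint_{Q_L}y|\nabla U|^2\le CN^2|L|.$$

Since $R_I$ is convex, at each $z\in R_I$ the function $U$ differs from its mean over $R_I$ by at most

$$Ch^{-1}\iint_{R_I}\frac{|\nabla U(\zeta)|}{|z-\zeta|}\le Ch^{-2}e^{-N}+Ch^{-1}\sqrt N\,\|\nabla U\|_{L^2(R_I)}.$$

Here we split the integral at $|z-\zeta|=e^{-2N}|I|$. Thus oscillation greater than one forces $\iint_{R_I}y|\nabla U|^2\ge ch^3|I|/N$. Sum over $I\subset L$. ∎

The next lemma is a form of Hall's lemma with leading constant one.

**Lemma 2.** *Let $W\le0$ be subharmonic and $\ell>0$. Suppose $W\le-\ell$ on $R_I$ for finitely many disjoint intervals $I$, with union $\Omega$. Let $\Omega'$ be the union of their end pieces of length $h|I|$. Outside the rectangles $\bar I\times(0,h|I|]$,*

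$$\omega(z,\Omega)\le-W(z)/\ell+4\omega(z,\Omega').$$

*Proof.* On the tops of the rectangles, $-W/\ell\ge1$. On their sides, $\omega(z,\Omega')\ge1/4$. On $\mathbb R\setminus\bar\Omega$, the left side vanishes. The maximum principle, with finitely many exceptional boundary points, applies. ∎

**Lemma 3.** *For regular $U$ there is a thin family $\mathcal S\ni T_0$ with the following property. If $I\notin\mathcal S$ and $T$ is the smallest member of $\mathcal S$ containing $I$, then $|U(z)-U(z')|\le4$ for $z\in R_I$ and $z'\in R_T$.*

*Proof.* Fix an integer $0\le l\le N$. Call $I$ *high* if $U\ge l+1$ on $R_I$, and *low* if $U\le l$ there.

Let $T$ be high, and let $\Omega$ be a finite disjoint union of low subintervals. Lemma 2, applied to $U-N$, gives

$$\omega(z,\Omega)\le1-1/N+4\omega(z,\Omega')\qquad\text{on }T\times\{h|T|\}.$$

Integrating along this segment,

$$|\Omega|\le\big(1-1/N+Ch\log(1/h)\big)|T|\le\big(1-1/(2N)\big)|T|.$$

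Call a high or low interval a *switch* if its nearest high or low proper ancestor has the opposite type or does not exist. Nested switches alternate in type, so the switches have packing constant $CN$.

Let $\mathcal S$ consist of $T_0$, the switches for all $l$, and the intervals of Lemma 1 together with their halves. This family is thin.

For $I,T$ as in the statement, $U$ oscillates by at most one on each of $R_I$ and $R_T$. A difference greater than four would make one high and the other low for some $l$. There would then be a switch $L$ with $I\subset L\subsetneq T$, contradicting the choice of $T$. ∎

The last tool is the duality argument from Carleson's proof of the corona theorem.

**Lemma 4.** *Let $\mathcal J$ be finite and thin. Let $\mathcal G=\sum_{J\in\mathcal J}1_{Q_J}f_J$, with $m\times m$ functions $f_J\in H^\infty$. Suppose the jump of $\mathcal G$ across $\Gamma=\mathbb H\cap\bigcup\partial Q_J$ has norm at most $\beta$. Then some $f\in H^\infty$ satisfies $\|f-\mathcal G\|\le N^C\beta$ on $\mathbb R$ and on every tile that misses $\Gamma$. The remaining tiles form a thin family.*

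*Proof.* Consider the dyadic intervals that lie in some $J\in\mathcal J$ and share an endpoint with it. Those inside $L$ have total length at most $3|L|+3\sum_{J\subset L}|J|$, so they form a thin family.

The edges of their tiles cover $\Gamma$. Hence the tiles meeting $\Gamma$ also form a thin family, and arc length on $\Gamma$ has Carleson norm at most $N^C$.

Work entrywise, which loses a factor $m\le N$. For $\varphi\in H^1$, Cauchy's theorem turns $\int_{\mathbb R}\mathcal G\varphi$ into the integral of the jump times $\varphi$ over $\Gamma$. Now (F1) and (F2) give $f$ with the required bound on $\mathbb R$.

Let $z$ lie in a tile missing $\Gamma$. Then $\operatorname{dist}(z,\Gamma)\ge y/4$. Repeat the calculation with the Poisson kernel

$$\varphi_z(\zeta)=\frac{y}{\pi(\zeta-z)(\zeta-\bar z)}.$$

Its pole contributes $\mathcal G(z)$, and $|\varphi_z|\le Cy|\zeta-\bar z|^{-2}$ on $\Gamma$. Thus $\|\mathcal G(z)-\int_{\mathbb R}\mathcal G\varphi_z\|\le N^C\beta$. Since $f(z)=\int_{\mathbb R}f\varphi_z$, the result follows. ∎

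## B Proof of Theorem 4

We first make the function well invertible outside a thin family of tiles. We then regularize the zeros inside these tiles.

### B.1 A damping factor

For $\xi\in\mathbb H$, put

$$w=e^{i\xi},\qquad \xi_j=2\pi j+ih\quad(j\in\mathbb Z),\qquad \Xi=w\,\frac{w-e^{-h}}{1-e^{-h}w}.$$

Let $\mathcal K$ be the set of $\chi\in1+\Xi H^\infty$ with $\|\chi\|_\infty\le\sqrt2$. It is convex, and compact under locally uniform convergence. Every $\chi\in\mathcal K$ satisfies $\chi(\xi_j)=1$ and $|\chi-1|\le3|w|$. We call the intervals $(2\pi j-\pi,2\pi j+\pi)$ *cells*.

**Lemma 5.** *There is $\gamma=N^{-C}$ with the following property. If $S\subset\mathbb R$ meets every cell in measure at least $N^{-5}$, then some $\chi\in\mathcal K$ satisfies $|\chi|\le1-\gamma$ on $\mathbb R\setminus S$.*

*Proof.* Let $k\in H^2\ominus\Xi H^2$ and put $f=(1-e^{-h}w)k$. For $\psi\in H^2$,

$$\langle f,w^2\psi\rangle=\langle k,w(w-e^{-h})\psi\rangle=0.$$

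So $f$ has spectrum in $[0,2]$. Since $h/2\le|1-e^{-h}w|\le2$, fact (F4) gives $\int_S|k|^2\ge6\gamma\|k\|_2^2$ for a suitable $\gamma=N^{-C}$.

Let $\varphi$ be outer with $|\varphi|^2=1/2$ on $S$ and $|\varphi|^2=1+3\gamma$ elsewhere. Then $\|\varphi k\|_2\le\|k\|_2$. By (F3), there is $\varphi_1\in\varphi+\Xi H^\infty$ of norm at most one. Take $\chi=\varphi_1/\varphi$. ∎

We will also interpolate at the points $\xi_j$. For matrices $M_j$ of norm at most $a$, the function

$$p(\xi)=\sum_jM_j\,e^{i(\xi-\xi_j)}\left(\frac{e^{i(\xi-\xi_j)}-1}{i(\xi-\xi_j)}\right)^2\tag{3}$$

satisfies $p(\xi_j)=M_j$ and $\|p\|\le C_1a|w|$, with $C_1\ge1$ absolute.

### B.2 Invertibility outside a thin family

**Lemma 6.** *There are $F_0\in H^\infty$ with $\|F_0-\Theta\|_\infty\le3\epsilon/4$ and a finite thin family of tiles, with union $Y$, such that $\sigma_m(F_0)\ge\eta:=\epsilon N^{-Cm}$ on $\mathbb H\setminus Y$.*

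*Proof.* **Set up the trees.** The set $X=\{\sigma_m(\Theta)\le1/2\}$ is compact in $\mathbb H$. Choose $T_0$, and keep its dyadic subintervals down to a fixed length, so that their tiles cover $X$. We work in this finite collection. No constant will depend on its size.

Put

$$U=\tfrac12\log\det(\mathbf I+\epsilon^{-2}\Theta^*\Theta).$$

By Cauchy–Binet, the determinant is a sum of squared moduli of holomorphic functions, so $U$ is subharmonic. Cauchy's estimate and (2) show that $U$ is regular. Also,

$$\epsilon^me^U\le\prod_i(\sigma_i(\Theta)+\epsilon)\le(2\epsilon)^me^U.\tag{4}$$

Take $\mathcal S$ from Lemma 3, with packing constant $\Lambda_0\le N^C$. The *tree* of $T\in\mathcal S$ consists of the intervals whose smallest containing member of $\mathcal S$ is $T$. Let $u_T$ be any value of $U$ on $R_T$.

Put $q=\lceil N^2\Lambda_0\rceil$. Let $Z_T$ be the union of the members of $\mathcal S$ lying exactly $q$ generations of $\mathcal S$ below $T$. If $I$ is in the tree of $T$, each point of $Z_T\cap I$ lies in $q$ members of $\mathcal S$ inside $I$. Hence

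$$|Z_T\cap I|\le N^{-2}|I|.\tag{5}$$

Let $O_T$ be outer with $|O_T|=\exp(-4N\omega(\cdot,Z_T))$, and set

$$r=\frac{\epsilon}{4q},\qquad r'=\frac{\gamma r}{C_1},\qquad \tau_T=(r'/8)^me^{u_T-5}.$$

Note that $r'\ge\epsilon N^{-C}$.

In each tree we will select intervals called *nodes*, starting with $T$ itself. Each node $J$ receives a function $g_J\in H^\infty$ with $\|g_J\|_\infty\le2r$. We treat the trees from the top down. On reaching $T$, define

$$\Theta_T=\Theta+\sum_{T^*}O_{T^*}g_{J^*}.$$

Here $T^*$ runs over the $q-1$ nearest proper ancestors of $T$ in $\mathcal S$, or all of them if there are fewer. The interval $J^*$ is the smallest node in the tree of $T^*$ that contains $T$.

**Process one node.** Let $J=[a,b)$ be a node in the tree of $T$. It inherits a function $g$ with

$$\|g\|_\infty\le2r,\qquad \|g\|\le r\ \text{ on }J.\tag{6}$$

For $J=T$ we take $g=0$.

The map $\xi(z)=N^5\log\frac{z-a}{b-z}$ takes $\mathbb H$ onto a horizontal strip and $(a,b)$ onto $\mathbb R$. It satisfies

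$$\operatorname{Im}\xi(z)=\pi N^5\omega(z,\mathbb R\setminus J).$$

We regard functions of $\xi$ as functions of $z$. Let $\lambda_j$ be the preimage of $\xi_j$, and put

$$X_j=\big(\Theta_T+(1-\delta)O_Tg\big)(\lambda_j).$$

In (3), let $M_j$ be $r'|O_T(\lambda_j)|/O_T(\lambda_j)$ times a unitary polar factor of $X_j$. Then $\|p\|\le\gamma r|w|$. For $\chi\in\mathcal K$, define

$$g_\chi=(1-\delta)(g+p)\chi,\qquad F_\chi=\Theta_T+O_Tg_\chi.$$

On $J$ we have $\|g_\chi\|\le\sqrt2(1+\gamma)r\le2r$. On $\mathbb R\setminus J$ and on $\mathbb H\cap\partial Q_J$, we have $|w|\le e^{-cN^2}$, which is negligible compared with $\delta$. Therefore

$$\|g_\chi\|_\infty\le2r,\qquad \|g_\chi-g\|\le\delta\ \text{ on }\mathbb H\cap\partial Q_J.\tag{7}$$

In particular, $\|F_\chi-\Theta\|_\infty\le2qr=\epsilon/2$.

Since $\chi(\xi_j)=1$, the singular values of $F_\chi(\lambda_j)$ are $\sigma_i(X_j)+(1-\delta)r'|O_T(\lambda_j)|$. Using $\|X_j-\Theta(\lambda_j)\|\le\epsilon$ and (4), we obtain

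$$|O_T(\lambda_j)|\ge\tfrac12\quad\Longrightarrow\quad|\det F_\chi(\lambda_j)|\ge(r'/8)^me^{U(\lambda_j)}.\tag{8}$$

A *candidate* is an interval $I\subset J$ in the tree of $T$ with $|I|\le N^{-9}\operatorname{dist}(I,\mathbb R\setminus J)$. It is *bad for $\chi$* if $|\det F_\chi|\le\tau_T$ throughout $R_I$. Let $\Sigma$ be the union of all candidates, and $\Omega_\chi$ the union of the bad ones.

**The bad set leaves room.** We claim that for every $\chi\in\mathcal K$ and every $j$,

$$\omega(\lambda_j,\mathbb R\setminus\Omega_\chi)\ge N^{-2}.\tag{9}$$

Write $\lambda_j=x+iy$. This point lies on the circular arc that meets $J$ at its endpoints at angle $N^{-8}$. So $x\in J$ and $y\asymp N^{-8}\operatorname{dist}(x,\mathbb R\setminus J)$.

Every candidate therefore satisfies $|I|\le\operatorname{dist}(\lambda_j,I)$. In particular, the Poisson kernel of $\lambda_j$ varies by a factor of at most four on $I$.

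If $\omega(\lambda_j,\mathbb R\setminus\Sigma)\ge N^{-2}$, the claim holds. Suppose otherwise. Applying (5) to the maximal candidates gives $\omega(\lambda_j,Z_T)\le5N^{-2}$, so $|O_T(\lambda_j)|\ge1/2$.

Let $I_*\subsetneq J$ be a dyadic interval whose tile contains $\lambda_j$. The set $I_*\cap[x-y,x+y]$ has harmonic measure at least $1/4$, so it meets a candidate. That candidate has length at most $2y\le|I_*|$, so it lies in $I_*$. Thus $I_*$ belongs to the tree, and $U(\lambda_j)\ge u_T-4$.

By (8), $|\det F_\chi(\lambda_j)|\ge e\tau_T$. Apply Lemma 2 to $\log(2^{-m}|\det F_\chi|)$ and the maximal bad candidates, with $\ell=\log(2^m/\tau_T)\le N$. We get

$$\omega(\lambda_j,\Omega_\chi)\le1-1/N+32h,$$

which proves (9).

Now view (9) in the strip. From $\xi_j$, the boundary outside the $j$th cell has harmonic measure at most $2h$. On the cell, the density is at most $1/(\pi h)$. Hence

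$$\xi(J\setminus\Omega_\chi)\ \text{ meets every cell in measure at least }N^{-5}.\tag{10}$$

**Choose the damping factor by a fixed point.** By (10) and Lemma 5, each $\chi\in\mathcal K$ has a companion $\hat\chi\in\mathcal K$ with $|\hat\chi|\le1-\gamma$ on $\Omega_\chi$. We now use the Fan–Browder argument.

There are finitely many candidates, and being bad is a closed condition. So each $\chi$ has a neighborhood on which $\Omega_{\chi'}\subset\Omega_\chi$. Take a finite subcover with centers $\chi_i$, and a subordinate partition of unity $\beta_i$.

Brouwer's theorem gives a probability vector $(t_i)$ such that

$$t_i=\beta_i(\chi),\qquad\text{where }\chi=\sum_kt_k\hat\chi_k.$$

Whenever $t_i>0$, we have $\Omega_\chi\subset\Omega_{\chi_i}$. Consequently

$$|\chi|\le1-\gamma\quad\text{on }\Omega_\chi.$$

Set $g_J=g_\chi$ and $F_J=F_\chi$ for this $\chi$. On $\Omega_\chi$ we have $\|g_J\|\le(1+\gamma)(1-\gamma)r\le r$.

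The maximal bad candidates become the child nodes of $J$. They inherit $g_J$, and (6) holds for them. The recursion ends because our collection of intervals is finite.

The derivative $dx/d\xi$ varies by a factor of at most two on each cell. By (10), the children of $J$ have total length at most $(1-cN^{-5})|J|$. The nodes of each tree are therefore thin. By the union rule, so is the family of all nodes.

**Estimate the remaining tiles.** Fix a node $J$, and consider the intervals $I$ whose smallest containing node is $J$. Discard those that are not candidates. There are at most $CN^9$ of them at each scale, so they are thin.

Also discard the intervals given by Lemma 1 for

$$\tfrac12\log\big(1+100|\det F_J|^2/\tau_T^2\big).$$

This function is regular by (2). By the union rule, all discarded intervals together form a thin family.

A remaining tile contains a point with $|\det F_J|>\tau_T$. The oscillation bound then gives $|\det F_J|\ge\tau_T/3$ on the whole tile. By (4) and Lemma 3,

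$$\prod_{i<m}\sigma_i(F_J)\le\epsilon^{-1}(2\epsilon)^me^{u_T+4}.$$

On this tile, therefore,

$$\sigma_m(F_J)\ge c\,\epsilon\left(\frac{r'}{16\epsilon}\right)^m\ge\epsilon N^{-Cm}.\tag{11}$$

**Assemble the pieces.** For $z\in Q_T$, let $\mathcal G_T(z)=O_T(z)g_J(z)$, where $J$ is the smallest node in the tree of $T$ whose box contains $z$. Set $\mathcal G_T=0$ outside $Q_T$. Also reset it to zero in the boxes of the intervals defining $Z_T$. Put $\mathcal G=\sum_T\mathcal G_T$.

At most $q$ terms are nonzero at any point, so $\|\mathcal G\|\le\epsilon/2$. Inside a tile whose smallest containing node is $J$, we have $\Theta+\mathcal G=F_J$.

Each jump of $\mathcal G_T$ has norm at most $2\delta$. Indeed, on the closed boxes over $Z_T$ we have $\omega(\cdot,Z_T)\ge1/4$, so $|O_T|\le\delta$. Elsewhere, apply (7). Nested nodes of one tree have disjoint box boundaries in $\mathbb H$, so at most two nodes contribute at a point.

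Thus the jumps of $\mathcal G$ are at most $4q\delta$. Take $f$ from Lemma 4 and put $F_0=\Theta+f$. By (2), the gluing error $N^C\delta$ is less than a quarter of the bound in (11).

Let $Y$ consist of the discarded tiles and the tiles of our finite collection that meet $\Gamma$. The required bound holds on all its other tiles. It also holds outside $X$, where $\sigma_m(F_0)\ge1/4$. ∎

### B.3 Regularizing the zeros in one disc

The next lemma is a matrix counterpart of Donaldson's quantitative Sard lemma [16]. Discriminants are also used to select perturbations in [8].

**Lemma 7.** *Let $\Phi$ be $m\times m$ and holomorphic near $|\zeta|\le2$, with $\|\Phi\|\le e^Ns$. There is a matrix $W$ with $\|W\|\le s$ and the following property.*

*Let $\Delta$ be holomorphic with $\|\Delta\|\le N^{-3}s$ on the same disc, and put $\Psi=\Phi+W+\Delta$. Then $\sigma_m(\Psi(1))\ge N^{-3}s$. Every zero of $\det\Psi$ in $|\zeta|\le1/2$ is simple, and its unit null vectors satisfy $|\mathbf u^*\Psi'\mathbf v|\ge N^{-3}s$.*

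*Proof.* Scale so that $s=1$, and let $d=\lceil4N\rceil$. Let $\mathcal P$ be the Taylor polynomial of $\Phi$ of degree $d-1$, plus $e^{-N}\zeta^d\mathbf I$. Then $\|\Phi-\mathcal P\|\le2e^{-N}$ on the closed unit disc.

The polynomial $\det(\mathcal P+W)$ has degree $md$ in $\zeta$ and a constant leading coefficient. Define

$$\mathcal R(W)=\operatorname{disc}_\zeta\big(\det(\mathcal P+W)\big)\,\det(\mathcal P(1)+W)\,\det(\mathcal P(-1)+W).$$

Its degree is at most $2m^2d+2m\le N^2$.

It is not identically zero. To see this, take $W=-e^{-N}a^d\operatorname{diag}(1,\dots,m)$ and let $a\to\infty$. The roots divided by $a$ tend to the distinct roots of $\prod_j(\zeta^d-j)$.

Choose $W$ maximizing $|\mathcal R|$ on the unit ball. Polynomial growth gives $|\mathcal R|\le e|\mathcal R(W)|$ on the ball of radius $1+N^{-2}$. By the Schwarz lemma, $\mathcal R$ has no zero within distance $N^{-2}/4$ of $W$. In particular, $\sigma_m(\mathcal P(1)+W)\ge N^{-2}/4$, which gives the first assertion.

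Write $\Psi=\mathcal P+W+\Delta_1$, so $\|\Delta_1\|\le2N^{-3}$ on the unit disc. Let $\zeta_0$ be a zero of $\det\Psi$ with $|\zeta_0|\le1/2$. For $|\theta|<N^{-2}/8$, the polynomial

$$\det\big(\mathcal P(\zeta)+W+\Delta_1(\zeta_0)+\theta\mathbf u\mathbf v^*\big)$$

has simple roots, none equal to $\pm1$. Thus $\Psi(\zeta_0)$ has corank one, and $\zeta_0$ continues to a holomorphic root $\zeta(\theta)$.

By (F5), $|\zeta'(0)|\le CN^2$. Differentiating the determinant gives $\zeta'(0)\,\mathbf u^*\mathcal P'(\zeta_0)\mathbf v=-1$. Hence

$$|\mathbf u^*\Psi'(\zeta_0)\mathbf v|\ge cN^{-2}-4N^{-3}\ge N^{-3}.$$

Together with corank one, this shows that the zero is simple. ∎

### B.4 Regularizing all the zeros

We combine Donaldson's coloring argument [16] with Jones's weights [17].

Take a maximal set of points $a_j\in Y$ at mutual $\rho$-distance at least $1/50$. Order them by decreasing height $y_j=\operatorname{Im}a_j$. The discs $|z-a_j|\le y_j/8$ cover $Y$. A tile contains at most $C/h$ of the points, so thinness and (F1) give

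$$\Lambda:=1+\sup_z\sum_j\big(1-\rho(z,a_j)^2\big)\le N^C.$$

Color the points so that distinct points of one color satisfy $1-\rho^2\le10^{-4}$. By separation, an absolute number of colors suffices. For an integer $L\ge2$, define

$$P_j(z)=\left(\frac{iy_j}{z-\bar a_j}\right)^L\exp\left(-\frac1\Lambda\sum_{k\ge j}\frac{iy_k}{z-\bar a_k}\right).$$

Put $\beta_k=y_k^2/|z-\bar a_k|^2\le1$. We have

$$\operatorname{Re}\frac{iy_k}{z-\bar a_k}=\frac{y_k(y+y_k)}{|z-\bar a_k|^2}\ge\beta_k,\qquad \sum_j\beta_je^{-\Lambda^{-1}\sum_{k\ge j}\beta_k}\le\int_0^\infty e^{-x/\Lambda}dx=\Lambda.$$

Hence $\sum_j|P_j|\le\Lambda$ on $\mathbb H$.

On $D_j=\{|z-a_j|\le y_j/2\}$, we have $y_k\le2y$ for $k\ge j$. So the exponential factor of $P_j$ has modulus at least $e^{-1}$. Also, $\beta_k\le10^{-4}$ for later points of the same color. Therefore, on $D_j$,

$$|P_j|\ge3^{-L-1},\qquad \sum_{\substack{k>j\\ \text{same color}}}|P_k|\le100^{2-L}\Lambda.\tag{12}$$

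Give color $l=0,1,\dots$ the size $s_l=100^{-lL}\eta/(4\Lambda)$. Starting from $F_0$, process the colors in order, and the points of each color in order. At $a_j$, apply Lemma 7 to the current function divided by $P_j$, with $\zeta=4(z-a_j)/y_j$ and $s=s_l$. Then add $P_jW$.

By (12), the sum of all later changes, divided by $P_j$, has norm at most $C\Lambda(3/100)^Ls_l$ on $D_j$. This is below $N^{-3}s_l$ for $L=\lceil C\log N\rceil$. The size hypothesis of Lemma 7 holds by (2).

The final function $F$ differs from $F_0$ by at most $\eta/4$. So $\|F-\Theta\|_\infty\le\epsilon$, and every zero of $\det F$ lies in $Y$. Since $s_l$ and $3^{-L}s_l$ are at least $\eta N^{-C}$, Lemma 7 gives simplicity and the slope bound.

Finally, every $z\in\mathbb H$ is within $\rho$-distance $1/2$ of a point $z'$ with $\sigma_m(F(z'))\ge\epsilon N^{-Cm}$. Take $z'=z$ outside $Y$, and the point $\zeta=1$ of a covering disc otherwise. By (2),

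$$\sum_j\big(1-\rho(z',z_j)^2\big)\le2\log\frac{2^m}{|\det F(z')|}\le2N.$$

The sum at $z$ is at most three times as large. This proves Theorem 4. ∎

## C Proof of Theorem 1

We first record the classical biorthogonality estimate for reproducing kernels, which goes back to Shapiro and Shields.

**Lemma 8.** *Let $\|F\|_\infty\le2$. Let $z_j$ be finitely many distinct zeros of $\det F$, with heights $y_j$ and unit null vectors $\mathbf u_j,\mathbf v_j$. Suppose*

$$y_j|\mathbf u_j^*F'(z_j)\mathbf v_j|\ge\eta,\qquad \sup_z\sum_j\big(1-\rho(z,z_j)^2\big)\le\Lambda.$$

*Put $k_j=\sqrt{y_j/\pi}/(z-\bar z_j)$. Then the map $(c_j)\mapsto\sum c_jk_j\mathbf u_j$ has condition number at most $C\Lambda/\eta$.*

*Proof.* The dual form of (F1) bounds its norm by $C\sqrt\Lambda$. Define

$$f_j=\sqrt{y_j/\pi}\,\frac{F(z)\mathbf v_j}{z-z_j}\in H^2.$$

On $\mathbb R$ we have $f_j=F\bar k_j\mathbf v_j$, so $\|\sum c_jf_j\|_2\le C\sqrt\Lambda\|c\|$.

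By Cauchy's formula, $f_j\perp k_l\mathbf u_l$ for $l\ne j$, and $|\langle f_j,k_j\mathbf u_j\rangle|\ge2\eta$. Pairing the two systems gives

$$\Big\|\sum c_jk_j\mathbf u_j\Big\|_2\ge\frac{\eta}{C\sqrt\Lambda}\|c\|.\qquad∎$$

*Proof of Theorem 1.* It suffices to treat small $\epsilon$ and obtain errors $C\epsilon$, since we may then rescale $\epsilon$.

Put $\mathbf A_0=\mathbf A+\alpha\mathbf I$. If $\mathbf v$ is an eigenvector of $\mathbf A_0$ with a purely imaginary eigenvalue, then (1) gives $\mathbf P^*\mathbf v=0$. So $\mathbf v$ spans a reducing subspace. We split off this normal part and leave it unchanged. We may thus assume that the spectrum of $\mathbf A_0$ lies in the open left half-plane.

**Represent the dynamics by a shift.** Define

$$(\mathcal O\mathbf v)(t)=\mathbf P^*e^{t\mathbf A_0}\mathbf v.$$

By (1), $\frac d{dt}\|e^{t\mathbf A_0}\mathbf v\|^2=-\|(\mathcal O\mathbf v)(t)\|^2$. Hence $\mathcal O$ is an isometry into $L^2((0,\infty);\mathbb C^m)$. If $S_t$ denotes the left shift, then $e^{t\mathbf A_0}=\mathcal O^*S_t\mathcal O$.

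The Laplace transform identifies this $L^2$ space with $H^2$ of the right half-plane. The substitution $z=is$ transfers our earlier results to that half-plane. Put

$$\mathbf R(s)=(s\mathbf I-\mathbf A_0)^{-1},\qquad \Theta(s)=\mathbf I-\mathbf P^*\mathbf R(s)\mathbf P.$$

Expanding with (1) gives

$$\mathbf I-\Theta(s)\Theta(s')^*=(s+\bar s')\,\mathbf P^*\mathbf R(s)\mathbf R(s')^*\mathbf P.\tag{13}$$

Thus $\Theta$ is inner. Moreover, the range of $\mathcal O$ equals $H^2\ominus\Theta H^2$, because the two spaces have the same reproducing kernel. The function $\det\Theta=\det(s\mathbf I+\mathbf A_0^*)/\det(s\mathbf I-\mathbf A_0)$ has $n$ zeros.

**Perturb the invariant subspace.** Take $F$ from Theorem 4. Along the segment from $\Theta$ to $F$, the zeros of the determinant stay in a compact set. So $\det F$ also has $n$ zeros $s_j$.

Multiplication by $F$ is within $\epsilon$ of the isometry given by $\Theta$. The orthogonal projections onto $H^2\ominus FH^2$ and $H^2\ominus\Theta H^2$ therefore differ by at most $C\epsilon$.

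In particular, $H^2\ominus FH^2$ has dimension $n$. It is spanned by the kernels of Lemma 8, which in the time domain are unimodular multiples of

$$\psi_j(t)=\sqrt{2\operatorname{Re}s_j}\;e^{-\bar s_jt}\mathbf u_j.$$

Project $\mathcal O$ onto this space and take the polar factor. We obtain an isometry $\tilde{\mathcal O}$ onto it with $\|\tilde{\mathcal O}-\mathcal O\|\le C\epsilon$.

Let $\tilde{\mathbf V}$ have columns $\tilde{\mathcal O}^*\psi_j$, and define

$$\tilde{\mathbf A}_0=\tilde{\mathbf V}\operatorname{diag}(-\bar s_j)\tilde{\mathbf V}^{-1},\qquad \mathbf E=\tilde{\mathbf A}_0-\mathbf A_0.$$

Lemma 8 gives $\kappa(\tilde{\mathbf V})\le N^{Cm}/\epsilon$, which is the stated bound.

**Verify the errors.** Since $e^{t\tilde{\mathbf A}_0}=\tilde{\mathcal O}^*S_t\tilde{\mathcal O}$, we have

$$\|e^{t\tilde{\mathbf A}_0}-e^{t\mathbf A_0}\|\le C\epsilon\qquad(t\ge0).$$

Integrating in $t$ gives the transfer function bound. Differentiating $\|S_t\tilde{\mathcal O}\mathbf v\|^2$ at $t=0$ gives (1) for $\mathbf A+\mathbf E$, with $\tilde{\mathbf P}^*\mathbf v=(\tilde{\mathcal O}\mathbf v)(0)$.

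Finally, let $a=\|\mathbf A_0\|$. Dissipativity of $\mathbf A_0$ gives $a\le\|\mathbf A\|$. The resolvents of $\mathbf A_0$ and $\tilde{\mathbf A}_0$ at $s=a$ differ by at most $C\epsilon/a$, and $\|\mathbf R(a)^{-1}\|\le2a$. Inverting by a Neumann series yields $\|\mathbf E\|\le C\epsilon a$. ∎

## D Proofs of the results on HiPPO

*Proof of Theorem 2.* We use a bordered matrix, as in the Grushin method [19].

Let $\mathbf T=\mathbf I+\mathbf A_H^{-1}$, with eigenvalues $t_j=1-1/j$. By (1),

$$\mathbf I-\mathbf T^*\mathbf T=\mathbf A_H^{-*}\mathbf b\mathbf b^*\mathbf A_H^{-1}.$$

Since $t_1=0$, the singular values of $\mathbf T$ are $1,\dots,1,0$. Choose unit vectors $\mathbf v\in\ker\mathbf T$ and $\mathbf u\in\ker\mathbf T^*$, and put

$$\mathcal U_{\mathbf M}(z)=\begin{pmatrix}\mathbf M-z\mathbf I&\mathbf u\\ \mathbf v^*&0\end{pmatrix}.$$

The matrix $\mathcal U_{\mathbf T}(0)$ is unitary. For $\|\mathbf M-\mathbf T\|\le\epsilon$ and $|z|\le1/4$, the inverse of $\mathcal U_{\mathbf M}(z)$ therefore has norm at most two. Its last diagonal entry $e_{\mathbf M}(z)$ satisfies $|e_{\mathbf M}-e_{\mathbf T}|\le4\epsilon$.

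Multiplying by $\mathcal U_{\mathbf T}(0)^*$ shows that $|\det\mathcal U_{\mathbf T}(z)|=|\det(\mathbf I-z\mathbf T^*)|$. By Cramer's rule,

$$|e_{\mathbf T}(z)|^2=\prod_{j=1}^n\left|\frac{t_j-z}{1-t_jz}\right|^2\le\prod_{j=1}^n\Big(1-\frac3{5j}\Big)\le n^{-3/5}.$$

Take $\mathbf M=\mathbf I+(\mathbf A_H+\mathbf E)^{-1}$, with eigenvalues $\mu_j$. The Schur complement formula gives

$$\frac1{4\epsilon+n^{-3/10}}\le\frac1{|e_{\mathbf M}(z)|}=|\mathbf v^*(\mathbf M-z\mathbf I)^{-1}\mathbf u|\le\sum_j\frac{|c_j|}{|\mu_j-z|},$$

where $c_j=(\mathbf v^*\tilde{\mathbf V})_j(\tilde{\mathbf V}^{-1}\mathbf u)_j$. By Cauchy–Schwarz, $\sum|c_j|\le\kappa(\tilde{\mathbf V})$.

The mean of $|\mu-z|^{-1}$ over $|z|\le1/4$ is at most eight, for every $\mu$. Averaging proves the theorem. ∎

*Proof of Theorem 3.* The perturbation realizes a Frostman shift of $\Theta$, and the multiplier below comes from Crofoot's transform [18]. In the notation of Appendix C,

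$$\Theta(s)=\prod_{j=1}^n\frac{s-j+1/2}{s+j-1/2}.$$

This Blaschke product has $n-1$ critical points in the right half-plane. By Rolle's theorem they are all real, so the critical values are real.

Hence $\Theta(s)=i\epsilon$ has $n$ distinct solutions $s_j$, and each inverse branch extends to the disc $|w-i\epsilon|<\epsilon$. The Schwarz lemma gives

$$2\operatorname{Re}s_j\,|\Theta'(s_j)|\ge\epsilon.$$

Put $z_j=is_j$. Differentiating the Blaschke product $(\Theta-i\epsilon)/(1+i\epsilon\Theta)$ yields $\prod_{k\ne j}\rho(z_j,z_k)\ge\epsilon$. This separation condition implies

$$\sup_z\sum_j\big(1-\rho(z,z_j)^2\big)\le C\log(1/\epsilon)$$

by [9, Section VII.1]. Apply Lemma 8 to $F=\Theta-i\epsilon$. The normalized kernels $1/(s+\bar s_j)$ then have condition number at most $C\epsilon^{-1}\log(1/\epsilon)$.

Let $\mu_j=-\bar s_j$. By reflection, $\Theta(\mu_j)=i/\epsilon$. Direct substitution shows that $\mathbf R(\mu_j)\mathbf b$ is an eigenvector of $\mathbf A_0+\mathbf E$ with eigenvalue $\mu_j$. Its image under the isometry $\mathcal O$ has Laplace transform

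$$\mathbf b^*\mathbf R(s)\mathbf R(\mu_j)\mathbf b=\frac{\Theta(s)-i/\epsilon}{s+\bar s_j}.$$

On the imaginary axis, the modulus of the common numerator varies by a factor of at most three. This proves the condition number bound.

Finally, the Sherman–Morrison formula gives

$$(s\mathbf I-\mathbf A_0-\mathbf E)^{-1}-\mathbf R(s)=\frac{\mathbf R(s)\mathbf b\mathbf b^*\mathbf R(s)}{\Theta(s)-i/\epsilon}.$$

The imaginary axis for $\mathbf A_H$ corresponds to $\operatorname{Re}s=1/2$ here. On this line, (13) and its analogue for $\mathbf A_0^*$ give $\|\mathbf b^*\mathbf R\|\le1$ and $\|\mathbf R\mathbf b\|\le1$. The difference of resolvents therefore has norm at most $\epsilon/(1-\epsilon)\le2\epsilon$. ∎
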